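# Exact Linear Programs of Polynomial Size for Strictly Convex Parametric Quadratic Programs with Continuous Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract** The solution of a strictly convex parametric quadratic program is known to be the solution of some parametric linear program. The existing general constructions list all its affine pieces, whose number can be exponential. This paper shows that the list can be avoided whenever the parameter ranges over a polytope on which the set of Lagrange multipliers varies continuously. This holds if the multipliers are unique, and also if the constraints do not depend on the parameter. A problem with $d_U$ variables and $m$ inequalities is then recovered exactly by a linear program of size $O(d_U+m^2\log\chi)$, where $\chi$ is a condition number. For rational data, this program is constructed in polynomial time. Quadratic predictive control with input bounds and horizon $N$ needs size $O(N^2\log N)$ if the plant has spectral radius at most one, and $O(N^3)$ otherwise. An example with discontinuous multipliers needs $\Omega(m^2)$ inequalities.

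**Keywords** Inverse optimality · Parametric programming · Convex liftings · Linear complementarity · Extended formulations

## 1 Introduction

Linear model predictive control (MPC) with a quadratic cost leads to a parametric quadratic program (QP), whose solution is continuous and piecewise affine (PWA) [1]. Inverse parametric programming starts from such a function and looks for a problem that produces it. After the existence result in [2], it was shown in [3, 4] that a parametric linear program (LP) always suffices. The method of Nguyen, Olaru, Rodriguez-Ayerbe, Hovd and Necoara [4] uses a convex lifting and only one auxiliary variable.

Remark 6.3 of [4] observes that a QP can therefore be traded for an LP, sometimes at the cost of more constraints. The constructions in [3, 4], like the recent one in [5], work from the explicit pieces of the function, and a QP with $m$ constraints may have $2^m$ of them. This suggests a question: *can a parametric QP be replaced exactly by a parametric LP whose size is polynomial in the size of the QP itself?*

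Several earlier results come close.

- Mangasarian [6] solves linear complementarity problems by one LP of the same size, but only for a special class of matrices, now called hidden Z-matrices.
- Ben-Tal and Nemirovski [7] give small LPs for all conic quadratic problems, but these are approximate.
- The small LPs in [8] simulate polynomial-time algorithms on inputs given in binary. Here the parameter is a real vector that enters affinely.
- The compact exact description of MPC in [9] is an implicit nonlinear equation.
- Feedforward ReLU networks yield small LPs [10], but Subsection 7.1 shows that exact networks with rational weights can need exponentially many bits.

This paper answers the question positively for strictly convex problems whose multipliers vary continuously over a polytope of parameters. Its contributions are: 1) an LP of size $O(m^2\log\chi)$ that solves a monotone complementarity problem exactly for all right-hand sides of condition at most $\chi$; 2) the resulting exact LP formulation of the QP, which for rational data is built in polynomial time; 3) an exponential lower bound for LPs with boundedly many variables, and a quadratic one for arbitrary LPs when the multipliers may be discontinuous.

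For control, the main consequence is the following: *for a fixed plant with spectral radius at most one, quadratic MPC with input bounds and horizon $N$ coincides, on a fixed polytope of states, with the solution of an LP having $O(N^2\log N)$ variables and constraints.*

The construction combines known ideas. These are polyhedral approximation of quadratics [7, 11, 12], the proximal point method [13], weighting of lexicographic objectives [14], and the principle of settling one index per phase, due to Tardos [15] and developed in [16, 17]. The algorithms in [15–17] branch on the settled indices, whereas the solution of an LP varies continuously with its right-hand side. The new ingredient is a step that needs no branching and still forces termination after $m+1$ rounds.

## 2 Notation and Definitions

For a vector $z$, put $z_+=\max(z,0)$ and $z_-=\max(-z,0)$ componentwise. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, and distances refer to this norm. The vector of ones is $\mathbf 1$. A square matrix $M$, not necessarily symmetric, is *monotone* if $\lambda^TM\lambda\ge0$ for all $\lambda$.

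We use Hoffman's bound [18]: for each matrix $C$ there is a constant $h$ such that
$$\operatorname{dist}(v,\{v':Cv'\le b\})\le h\|(Cv-b)_+\|$$
whenever this polyhedron is nonempty. For rational data, $h$ can be taken at most $2^{\rm poly}$, where poly is a universal polynomial in the encoding length. Likewise, polyhedral cones have integer generators with entries at most $2^{\rm poly}$ in modulus, and positive optimal values of LPs are at least $2^{-\rm poly}$ [19, Chap. 10].

**Definition 2.1** A *parametric LP* is a problem
$$\min_v\ c^Tv\quad\text{s.t.}\quad Cv\le b+Dx. \tag{1}$$
Its *size* is its number of variables plus its number of inequalities. It *recovers* a function $f$ on $\mathcal X$ if, for each $x\in\mathcal X$, it has an optimal solution, and a fixed subvector of every optimal solution equals $f(x)$.

As in [4], the cost vector does not depend on $x$.

**Definition 2.2** ([4]) A *convex lifting* of a polyhedral partition $\{\mathcal X_i\}$ is a continuous function $\ell$, equal to an affine function $\ell_i$ on each $\mathcal X_i$, with $\ell>\ell_i$ outside $\mathcal X_i$.

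**Definition 2.3** A *chain* is a finite sequence of problems
$$\min_{v_k}\ c_k^Tv_k\quad\text{s.t.}\quad C_kv_k\le b_k(x,v_1,\dots,v_{k-1}),$$
where the $b_k$ are affine and each cost is nonnegative on its feasible set. Each problem must be feasible whenever the preceding ones have been solved in turn. A *run* at $x$ is a sequence of successively optimal solutions. The size of a chain is the sum of the sizes of its problems.

For example, $\min\{\mathbf 1^Tv:v\ge0,\ v\ge z\}$ computes $z_+$ within a chain, and $\min\{t:-t\mathbf 1\le z\le t\mathbf 1\}$ computes $\|z\|$.

## 3 Problem Statement

### 3.1 Parametric Quadratic Programming Problems

Consider
$$U^*(x)=\arg\min_{U\in\mathbb R^{d_U}}\ \tfrac12U^THU+(Fx+g)^TU\quad\text{s.t.}\quad GU\le W+Ex, \tag{2}$$
with $H=H^T\succ0$ and $m$ inequalities. Put
$$M=GH^{-1}G^T,\qquad q(x)=W+Ex+GH^{-1}(Fx+g).$$
The multipliers $\lambda$ and the slack $s$ of (2) are the solutions, for $q=q(x)$, of the linear complementarity problem
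$$s=M\lambda+q,\qquad \lambda\ge0,\qquad s\ge0,\qquad \lambda^Ts=0. \tag{3}$$
Each solution gives
$$U^*(x)=-H^{-1}(Fx+g+G^T\lambda). \tag{4}$$

We study (3) for an arbitrary monotone $M\in\mathbb R^{m\times m}$. Define
$$\Phi_M(z)=z_--Mz_+,\qquad r_q(z)=\|\Phi_M(z)-q\|,\qquad Z(q)=\{z:r_q(z)=0\}.$$
The solutions of (3) are the pairs $(z_+,z_-)$ with $z\in Z(q)$. The map $\Phi_M$ has Lipschitz constant $1+\|M\|$. It is a bijection if $M+M^T\succ0$ [20, Theorem 3.1.6]. For all $z,z'$,
$$(z_+-z'_+)^T(z_--z'_-)=-z_+^Tz'_--z_-^Tz'_+\le0. \tag{5}$$

### 3.2 Recovery by a Small Linear Program

**Problem statement:** Given the data of (2) and a polytope $\mathcal X$, find a small parametric LP that recovers $U^*$ on $\mathcal X$, without computing the partition of $\mathcal X$.

The size will depend on the logarithm of the following condition number.

**Definition 3.1** Let $\chi\ge\max\{4,\,m,\,1+\|M\|\}$. A vector $q$ is *$\chi$-regular* if $Z(q)\neq\emptyset$ and
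$$\operatorname{dist}(z,Z(q))\le\chi\, r_q(z)\quad\text{whenever } z=0 \text{ or } r_q(z)\le\|q\|/\chi. \tag{6}$$

This property persists when $\chi$ is increased.

## 4 Constructive Approach for Monotone Complementarity Problems

Throughout this section, $M$ is monotone and $\chi\ge\max\{4,m,1+\|M\|\}$.

### 4.1 Existing Results

Two known facts are proved here in the form needed. The first is the weighting of lexicographic objectives [14].

**Lemma 4.1** *For every chain there is $\mu>0$ with the following property. The parametric LP that has all the constraints of the chain and the cost $\sum_k\mu^kc_k^Tv_k$ has an optimal solution for every $x$, and each optimal solution is a run. For rational data, $\mu$ can be computed in polynomial time.*

*Proof:* Write the joint constraints as $Cv\le b+Dx$. For each set $I$ of rows, fix finitely many generators of the cone $\{d:C_Id\le0\}$. Choose $\mu$ so small that, for every generator $d$, the number $\sum_k\mu^kc_k^Td_k$ has the sign of the first nonzero entry of $(c_k^Td_k)_k$, if there is one. For rational data, $\mu=2^{-\rm poly}$ suffices.

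A feasible point with active set $I$ is optimal exactly when no generator for $I$ has negative cost. This holds both for the weighted cost and for the lexicographically ordered cost $(c_k^Tv_k)_k$, so the two have the same minimizers.

Lexicographic minimizers exist, because runs are feasible and all the costs are nonnegative. Suppose that one of them is not a run. Replace its first nonoptimal $v_k$ by an optimal one and complete the run. This lowers the cost lexicographically, a contradiction. □

The second fact is the sawtooth approximation of the parabola [11, 12], a rational counterpart of [7].

**Lemma 4.2** *Let $t>0$ and $J\ge1$. Consider the constraints*
$$0\le\xi_j\le\min(2\xi_{j-1},\,2t-2\xi_{j-1}),\qquad j=1,\dots,J, \tag{7}$$
*and put $y(\xi)=\xi_0-\sum_{j=1}^J4^{-j}\xi_j$. Every solution satisfies $y(\xi)\ge\xi_0^2/t$. Every $\xi_0\in[0,t]$ extends to a solution with $y(\xi)\le\xi_0^2/t+4^{-J}t$.*

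*Proof:* By scaling take $t=1$, so that all $\xi_j$ lie in $[0,1]$. Let $\varphi(a)=a(1-a)$ and $\theta(a)=\min(2a,2-2a)$. Then $4\varphi(a)=\theta(a)+\varphi(\theta(a))$, and $a+\varphi(a)$ is increasing on $[0,1]$. Hence $4\varphi(\xi_{j-1})\ge\xi_j+\varphi(\xi_j)$, with equality if $\xi_j=\theta(\xi_{j-1})$. Summing with weights $4^{-j}$ gives $y(\xi)\ge\xi_0^2+4^{-J}\varphi(\xi_J)$, with equality for the iterates of $\theta$. □

### 4.2 Approximate Solution

Put $\eta=\chi^{-12}$ and $P=M+\eta I$.

**Lemma 4.3** *There are a chain of size $O(m\log\chi)$ with parameter $p\in\mathbb R^m$, and an affine function $e$ of $p$ and the variables, such that every run satisfies*
$$\|e-\Phi_P^{-1}(p)\|\le\chi^{-13}\,\|\Phi_P^{-1}(p)\|.$$

*Proof:* Gaussian elimination writes $S=(P+P^T)/2$ as $L^T\operatorname{diag}(\sigma_i)L$, with $L$ unit triangular and $\eta\le\sigma_i\le S_{ii}\le\chi$. For $w(\lambda)=L(\lambda+\frac12S^{-1}p)$ we have
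$$\sum_i\sigma_iw_i(\lambda)^2=\lambda^T(P\lambda+p)+\tfrac14p^TS^{-1}p. \tag{8}$$

Let $J=\lceil36\log_2\chi\rceil$. The chain first computes $t=\chi^{13}\|p\|$ and then solves
$$\min_{\lambda,\xi^1,\dots,\xi^m}\ \sum_i\sigma_i\,y(\xi^i)\quad\text{s.t.}\quad\lambda\ge0,\ \ P\lambda+p\ge0,\ \ |w_i(\lambda)|\le\xi^i_0,\ \ \xi^i\text{ satisfies (7)}.$$
Put $e=\lambda-(P\lambda+p)$. If $p=0$, the only feasible point is zero and the claim holds. Assume $p\ne0$.

Let $\zeta=\Phi_P^{-1}(p)$. By (8), $\eta\, w_i(\zeta_+)^2\le m\|p\|^2/(4\eta)$, so $|w_i(\zeta_+)|\le t$. Thus $\lambda=\zeta_+$ and $\xi_0^i=|w_i(\zeta_+)|$ extend to a feasible point. Compare an optimal solution with this point, using both parts of Lemma 4.2 and (8). This gives
$$\lambda^T(P\lambda+p)\le4^{-J}t^2\sum_i\sigma_i\le4^{-J}t^2\chi^2 .$$
Moreover,
$$\eta\|\lambda-\zeta_+\|_2^2\le(\lambda-\zeta_+)^T(P\lambda+p-\zeta_-)\le\lambda^T(P\lambda+p).$$
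Hence $\|\lambda-\zeta_+\|\le2^{-J}\chi^{20}\|p\|$. Finally, $\|e-\zeta\|\le2\chi\|\lambda-\zeta_+\|$ and $\|p\|\le2\chi\|\zeta\|$. Therefore $\|e-\zeta\|\le4\chi^{22}2^{-J}\|\zeta\|\le\chi^{-13}\|\zeta\|$. □

### 4.3 Exact Solution

A fixed relative accuracy does not reveal the sign pattern of a solution, since its entries may have arbitrarily different magnitudes. Algorithm 1 therefore alternates two operations. Step 2 reduces the residual as far as the current signs allow. Steps 3 and 4 subtract the large entries and apply Lemma 4.3 at the scale of the remaining residual.

---

**Algorithm 1** A chain for problem (3)

*Input:* $M$, $\chi$ and the parameter $q$. *Output:* $(\lambda,s)$.

Start from $z=0$ and carry out the following round $m+1$ times.

1. Compute $z_+$ and $z_-$.
2. Solve the following LP and put $\hat z=\lambda-s$:
$$\min_{\lambda,s,\delta,\tau}\ \delta+\chi^{-4}\tau\quad\text{s.t.}\quad0\le\lambda\le2z_+,\ \ 0\le s\le2z_-,\ \ \|s-M\lambda-q\|\le\delta,\ \ \|\lambda-s-z\|\le\tau .$$
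3. Compute $a=(\hat z-\chi^3\delta\mathbf 1)_+$ and $a'=(-\hat z-\chi^3\delta\mathbf 1)_+$.
4. Obtain $e$ from Lemma 4.3 with $p=q-\eta\lambda-a'+Pa$. The next round starts from $z^{\rm new}=a-a'+e$.

Return the pair $(\lambda,s)$ from Step 2 of the last round.

---

Every step is feasible for every $q$, and all right-hand sides are affine in $q$ and the earlier variables. Thus Algorithm 1 is a chain of size $O(m^2\log\chi)$.

Fix a run and write $r=r_q$. Since $z_+$ and $z_-$ have disjoint supports, Step 2 gives $\lambda=\hat z_+$, $s=\hat z_-$ and $\delta=r(\hat z)$. It also gives
$$\delta+\chi^{-4}\|\hat z-z\|\le r(w)+\chi^{-4}\|w-z\|\quad\text{for all }w\in\mathcal B(z), \tag{9}$$
where $\mathcal B(z)=\{w:|w_i-z_i|\le|z_i|\text{ for all }i\}$. This box contains $0$, $z$ and $\hat z$. Taking $w=z$ shows that
$$\delta\le r(z),\qquad\|\hat z-z\|\le\chi^4(r(z)-\delta). \tag{10}$$

**Proposition 4.1** *If $\operatorname{dist}(\hat z,Z(q))\le\chi\delta$ in some round, then*
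$$\|z^{\rm new}-\hat z\|\le\tfrac12\chi^4\delta,\qquad r(z^{\rm new})\le\chi^{-8}\delta. \tag{11}$$

*Proof:* Take $z^*\in Z(q)$ with $\|\hat z-z^*\|\le\chi\delta$, and consider the proximal point $\zeta=\Phi_P^{-1}(q-\eta\lambda)$. It satisfies $\Phi_M(\zeta)=q+\eta(\zeta_+-\lambda)$, so
$$\zeta_--z^*_-=M(\zeta_+-z^*_+)+\eta(\zeta_+-\lambda). \tag{12}$$
Multiply by $(\zeta_+-z^*_+)^T$. Monotonicity and (5) give $(\zeta_+-z_+^*)^T(\zeta_+-\lambda)\le0$. Hence
$$\|\zeta_+-z^*_+\|_2^2+\|\zeta_+-\lambda\|_2^2\le\|\lambda-z^*_+\|_2^2\le m\chi^2\delta^2\le(\tfrac12\chi^2\delta)^2 .$$
Together with (12), this yields
$$r(\zeta)\le\chi^{-10}\delta,\qquad\|\zeta-\hat z\|\le\tfrac12(\chi+1)\chi^2\delta+\chi\delta\le\chi^3\delta .$$

The last bound implies $0\le a\le\zeta_+$ and $0\le a'\le\zeta_-$. So $\zeta'=\zeta-a+a'$ has positive part $\zeta_+-a$ and negative part $\zeta_--a'$. Consequently $\Phi_P(\zeta')$ is the vector $p$ of Step 4. Also,
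$$\|\zeta'\|\le\|\zeta-\hat z\|+\|\hat z-a+a'\|\le2\chi^3\delta.$$
Lemma 4.3 now gives $\|z^{\rm new}-\zeta\|=\|e-\zeta'\|\le2\chi^{-10}\delta$. Both claims follow, because $r$ is $\chi$-Lipschitz and $\chi\ge4$. □

Call the indices in $T(z)=\{i:|z_i|\ge\chi^5r(z)\}$ *settled*. This set appears only in the analysis.

**Proposition 4.2** *If (11) holds in a round with $\delta>0$, then $T(z)\subsetneq T(z^{\rm new})$.*

*Proof:* By (10) and (11), $\|z^{\rm new}-z\|\le\chi^4r(z)$. For $j\in T(z)$ it follows that
$$|z_j^{\rm new}|\ge(\chi^5-\chi^4)\,r(z)\ge\delta\ge\chi^5r(z^{\rm new}).$$
So settled indices remain settled.

Let $w$ be the componentwise projection of $z^{\rm new}$ onto $\mathcal B(z)$. As $\hat z\in\mathcal B(z)$, we have $\|w-\hat z\|\le\|z^{\rm new}-\hat z\|$. Then (9), the triangle inequality and (11) give
$$\delta\le r(w)+\chi^{-4}\|w-\hat z\|\le\chi^{-8}\delta+\chi\|w-z^{\rm new}\|+\tfrac12\delta .$$
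Thus $\|w-z^{\rm new}\|\ge\chi^{-2}\delta$. In other words, some $z^{\rm new}_i$ lies at distance at least $\chi^{-2}\delta>0$ from the interval with endpoints $0$ and $2z_i$.

This interval contains $0$, so $|z_i^{\rm new}|\ge\chi^{-2}\delta\ge\chi^6r(z^{\rm new})$ and $i\in T(z^{\rm new})$. It has centre $z_i$ and radius $|z_i|$, so $|z_i|<|z_i^{\rm new}-z_i|\le\chi^4r(z)$ and $i\notin T(z)$. □

**Theorem 4.1** *Let $M$ be monotone and $\chi\ge\max\{4,m,1+\|M\|\}$. There is a parametric LP of size $O(m^2\log\chi)$ with parameter $q$, depending only on $M$ and $\chi$, that has an optimal solution for every $q$. If $q$ is $\chi$-regular, a fixed subvector $(\lambda,s)$ of every optimal solution solves (3). For rational $M$ and integer $\chi$, the LP can be constructed in time polynomial in their encoding lengths.*

*Proof:* By Lemma 4.1 it suffices to examine a run of Algorithm 1 at a $\chi$-regular $q$.

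In the first round, $\hat z=0$ and $\delta=\|q\|$, so (6) makes Proposition 4.1 applicable. By induction using (10) and (11), $\delta$ does not increase from round to round, and it is at most $\chi^{-8}\|q\|$ from the second round on. Hence (6) applies to $\hat z$, and (11) holds, in every round.

Suppose that $\delta>0$ in the last round. Then $\delta>0$ in all rounds, and by Proposition 4.2 a subset of $\{1,\dots,m\}$ grows strictly $m+1$ times. This is impossible. So the last round has $r(\hat z)=0$, and the output solves (3).

In the rational case, the coefficients come from $M$, $L$, $\sigma$, $S^{-1}$, fixed powers of $\chi$ and the numbers $4^{-j}$. Each round refers only to $q$, its own variables and those of the preceding round. The chain and the weight $\mu$ are therefore computable in polynomial time. □

**Corollary 4.1** *If $\lambda^TM\lambda\ge\sigma\|\lambda\|_2^2$ for all $\lambda$, with $\sigma>0$, then one parametric LP of size $O(m^2\log(2m\|M\|/\sigma))$ recovers the solution of (3) on all of $\mathbb R^m$.*

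*Proof:* Rescale $\lambda$ so that $\|M\|=1$. Let $Z(q)=\{z^*\}$. For any $z$, (5) gives $\sigma\|z_+-z_+^*\|_2\le\sqrt m\,r_q(z)$. Hence $\|z-z^*\|\le(1+2\sqrt m/\sigma)\,r_q(z)$, and every $q$ is $\chi$-regular with $\chi=4m/\sigma$. □

## 5 Solution to the Recovery Problem

It remains to find one $\chi$ for the whole parameter set.

**Assumption 5.1** *The set $\mathcal X$ is a polytope on which (2) is feasible, and the multiplier set $\Lambda(x)$ is lower semicontinuous on $\mathcal X$. That is, if $x_k\to x$ in $\mathcal X$ and $\lambda\in\Lambda(x)$, then $\operatorname{dist}(\lambda,\Lambda(x_k))\to0$.*

The next proof uses the standard argument for polyhedral multifunctions [21].

**Proposition 5.1** *Let $M$ be monotone, let $q(\cdot)$ be affine, and let $Z(q(x))\ne\emptyset$ on a polytope $\mathcal X$. Suppose that $x\mapsto Z(q(x))$ is lower semicontinuous or single-valued on $\mathcal X$. Then it is Lipschitz continuous, and there is $\chi$ such that $q(x)$ is $\chi$-regular for all $x\in\mathcal X$. For rational data one can take $\chi=2^{\rm poly}$.*

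*Proof:* The map $\Phi_M$ is linear on each closed orthant $O$. Hoffman's bound gives $h$ such that
$$\operatorname{dist}(z,Z(q))\le h\,r_q(z)\quad\text{if } z\in O\text{ and }Z(q)\cap O\neq\emptyset . \tag{13}$$
Since $0$ lies in every orthant, this covers $z=0$ in (6).

For $z,z'\in Z(q)$, monotonicity makes the left side of (5) nonnegative, so $z_iz_i'\ge0$ for all $i$. Hence the sets $\mathcal X_O=\{x\in\mathcal X:Z(q(x))\subseteq O\}$ cover $\mathcal X$. They are closed: this is immediate under lower semicontinuity, and in the single-valued case they are projections of polyhedra. By (13),
$$\operatorname{dist}(z',Z(q(x)))\le h\|q(x)-q(x')\|\quad\text{for all }z'\in Z(q(x')), \tag{14}$$
provided $x$ and $x'$ lie in the same $\mathcal X_O$.

Any segment in $\mathcal X$ can be split into finitely many parts, each with both endpoints in one $\mathcal X_O$. Indeed, choose a set containing points arbitrarily close after the current point, move to its last point on the segment, and repeat. Since $q$ is affine, (14) extends to all $x,x'\in\mathcal X$. This is the Lipschitz property.

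Now consider, for each orthant $O$, the linear system
$$x'\in\mathcal X,\qquad z'\in O,\qquad \Phi_M(z')=q(x').$$
If it is infeasible, the minimum of $r_{q(x)}(z)$ over $\mathcal X\times O$ is the positive optimal value of an LP. Let $\rho>0$ be a lower bound for these values. If it is feasible, Hoffman's bound puts each $(x,z)\in\mathcal X\times O$ within a constant multiple of $r_{q(x)}(z)$ of a solution $(x',z')$. With (14), we obtain a constant $h'$ such that
$$\operatorname{dist}(z,Z(q(x)))\le h'\,r_{q(x)}(z)\quad\text{whenever }x\in\mathcal X,\ r_{q(x)}(z)<\rho .$$
Any $\chi>\max\{4,m,1+\|M\|,h,h',\max_{\mathcal X}\|q\|/\rho\}$ has the required property. For rational data, all these numbers are at most $2^{\rm poly}$. □

**Proposition 5.2** *Let (2) be feasible on a polytope $\mathcal X$. Assumption 5.1 holds in each of the following cases:*

1. *The multiplier is unique for every $x\in\mathcal X$, for instance because the active constraints are linearly independent.*
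2. *$E=0$, however degenerate the constraints are.*

*Proof:* The first case follows from Proposition 5.1.

In the second case, $U^*(x)$ is the projection, in the norm given by $H$, of an affine function of $x$ onto a fixed polyhedron. It is therefore continuous. With $y(x)=-(HU^*(x)+Fx+g)$,
$$\Lambda(x)=\{\lambda\ge0:\ G^T\lambda=y(x),\ W^T\lambda=y(x)^TU^*(x)\}.$$
This nonempty polyhedron has a fixed matrix and a continuous right-hand side, so Hoffman's bound gives lower semicontinuity. □

**Theorem 5.1** *Under Assumption 5.1, there is $\chi$ such that $q(x)$ is $\chi$-regular on $\mathcal X$. For any such $\chi$, a parametric LP of size $O(d_U+m^2\log\chi)$ recovers $U^*$ on $\mathcal X$. If (2) and $\mathcal X$ have rational data, a rational parametric LP recovering $U^*$ on $\mathcal X$ can be constructed in polynomial time.*

*Proof:* The set $Z(q(x))=\{\lambda-M\lambda-q(x):\lambda\in\Lambda(x)\}$ is lower semicontinuous in $x$, so Proposition 5.1 supplies $\chi$. Substitute $q=q(x)$ in the LP of Theorem 4.1, and add the variable $U$ through (4). □

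A partition that has no convex lifting must be subdivided before the method of [4] applies. Theorem 4.2 there does this with a hyperplane arrangement. Theorem 5.1 gives a subdivision with a short implicit description.

**Corollary 5.1** *Let Assumption 5.1 hold, with $\mathcal X$ full-dimensional. The value function $\ell$ of the LP in Theorem 5.1 is a convex lifting of a partition of $\mathcal X$ on whose regions $U^*$ is affine.*

*Proof:* The function $\ell$ is convex and PWA, so it is a convex lifting of its maximal regions of affinity. Within one region, a convex combination of optimal solutions is optimal at the corresponding combination of parameters. Hence $U^*$ is affine there. □

**Remark 5.1** Theorem 5.1 extends to $H\succeq0$, with $m+d_U$ in place of $m$, if the primal-dual solution is unique for every $x$ in the polytope $\mathcal X$. Its graph is then a finite union of polyhedra that project injectively into $\mathcal X$, so $U^*>-\beta\mathbf 1$ for some $\beta$. Add the inactive constraints $U\ge-\beta\mathbf 1$. The optimality conditions become a uniquely solvable problem (3) in $(U+\beta\mathbf 1,\lambda)$, with the monotone matrix $\left[\begin{smallmatrix}H&G^T\\-G&0\end{smallmatrix}\right]$. Proposition 5.1 and Theorem 4.1 apply to it.

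**Remark 5.2** The cost weights $\mu^k$ span a very wide range. The results concern exact representation, and no claim is made that the LP is numerically preferable to the QP.

## 6 Applications to Linear Optimal Control

Consider the plant $x_{k+1}=Ax_k+Bu_k$ and the problem
$$\min\ \sum_{k=0}^{N-1}\left(x_k^TQx_k+u_k^TRu_k\right)+x_N^TQ_fx_N\quad\text{s.t.}\quad u_{\min}\le u_k\le u_{\max}, \tag{15}$$
where $x_0=x$, $Q,Q_f\succeq0$, $R\succ0$ and $u_{\min}<u_{\max}$.

**Theorem 6.1** *Fix the plant, the weights, the bounds and a polytope $\mathcal X$, and let $N\ge2$. The optimal input sequence of (15) is recovered on $\mathcal X$ by a parametric LP of size $O(N^2\log N)$ if $A$ has spectral radius at most one, and of size $O(N^3)$ in general.*

*Proof:* After an affine rescaling of the inputs, (15) has the form (2) with $G=[I\ \ {-I}]^T$, $W=\mathbf 1$, $E=0$ and $m=2d_U=O(N)$. Let
$$K=\max\{4,\ m,\ \|H\|_2,\ \|H^{-1}\|_2,\ \max_{\mathcal X}\|Fx+g\|\}.$$
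The norm of $H^{-1}$ is bounded because $R\succ0$. The other terms are polynomially bounded in $N$ and $\max_{k\le N}\|A^k\|$. So $\log K=O(\log N)$ in the first case and $\log K=O(N)$ in general.

It suffices to show that $q=q(x)$ is $K^5$-regular. Write $Z(q)=\{z^*\}$. Entries of $q$ belonging to opposite bounds sum to $2$. This and the definition of $K$ give
$$1\le\|q\|\le K^3,\qquad\|z^*\|\le K^2,\qquad1+\|M\|\le K^3.$$
In particular, (6) holds at $z=0$.

Now let $r=r_q(z)\le\|q\|/K^5$, so that $r<1/2$. Then $z_+$ and $z_-$ are the multiplier and the slack of the same QP with its bounds moved by at most $r$. Let $U$ be the solution of that QP.

Both $U$ and $U^*$ are fixed points of a gradient step of length $1/\|H\|_2$ followed by projection onto their respective boxes. The step is a Euclidean contraction with factor at most $1-K^{-2}$, and the two projections differ by at most $r$ in each coordinate. Hence $\|U-U^*\|_2\le K^3r$.

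Opposite bounds cannot be active together. Thus $z_+$ consists of the negative and positive parts of $HU+Fx+g$, and likewise for $z^*_+$. It follows that $\|z-z^*\|\le(K^4+K^3+1)r\le K^5r$. □

**Remark 6.1** The first bound covers the double integrator of [4, Subsection 7.1] when only its input constraints are imposed. By Proposition 5.2, Theorem 5.1 also covers arbitrary fixed polyhedral constraints on the input sequence. Hard state constraints are covered on polytopes where Assumption 5.1 holds.

## 7 Illustrative Examples

### 7.1 Few Variables Force Exponentially Many Constraints

For weights $\gamma_i>0$ and $x\in[-1,1]^n$, consider
$$\min_{u\in\mathbb R,\ y\ge0}\ \tfrac12u^2+\tfrac12\sum_{i=1}^n\gamma_i(x_i-u+y_i)^2. \tag{16}$$
Here $M=\operatorname{diag}(1/\gamma_i)+\mathbf 1\mathbf 1^T$, and $u^*$ is the unique root of $u=\sum_i\gamma_i(x_i-u)_+$. Let $S\subseteq\{1,\dots,n\}$. Near the point with $x_i=\frac12$ on $S$ and $x_i=-\frac12$ elsewhere,
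$$u^*(x)=\frac{\sum_{i\in S}\gamma_ix_i}{1+\sum_{i\in S}\gamma_i}. \tag{17}$$

**Proposition 7.1** *If a parametric LP with $k$ variables and $\nu$ inequalities recovers the function $u^*$ of (16), then $\nu\ge2^{n/k}$.*

*Proof:* The optimal set contains a minimal face of the feasible set. This face is an affine space defined by $\operatorname{rank}C\le k$ independent active rows. The coordinate $u$ is constant on it, so $u^*(x)$ is given by an affine function of $x$ determined by these rows. There are at most $\nu^k$ such functions, and they must include the $2^n$ functions (17). □

For $\gamma_i=1$, an LP with one auxiliary variable, as in [4], thus needs $2^{n/2}$ inequalities. Corollary 4.1 gives size $O(n^2\log n)$.

For $\gamma_i=2^{i-1}$, the slopes in (17) sum to $1-1/j$, where $j$ takes every value in $\{1,\dots,2^n\}$. The slopes of a feedforward ReLU network are integer polynomials in its weights. If the weights are rational and the network computes $u^*$, then every prime up to $2^n$ divides the denominator of some weight. The encoding length of the network is therefore exponential in $n$, whereas that of the LP in Theorem 5.1 is polynomial.

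### 7.2 Linear Size Is Impossible in General

Consider the strictly convex problem with $2n$ inequalities
$$\min_{u,y}\ \tfrac12u^2+\tfrac12\|y\|_2^2-w_0u+w^Ty\quad\text{s.t.}\quad y_i\ge u,\ \ y_i\ge t_i\quad(i=1,\dots,n), \tag{18}$$
whose parameter is $x=(w_0,w,t)\in[0,1]^{2n+1}$.

**Theorem 7.1** *For $n\ge3$, every parametric LP that recovers the function $u^*$ of (18) has at least $n(n-3)/2-1$ inequalities, whatever its number of variables.*

*Proof:* Let (1) be such an LP, with $\nu$ inequalities. Let $v$ be optimal at $x$, with active set $I$, and let $d$ be a direction pointing into the parameter cube. The problem $\min\{c^Tv':C_Iv'\le D_Id\}$ is feasible, because (1) is feasible at $x+\varepsilon d$. It is bounded, by the multipliers of $v$. If $v'$ solves it, then $v+\varepsilon v'$ solves (1) at $x+\varepsilon d$ for small $\varepsilon>0$. Thus the derivative of $u^*$ at $x$ in the direction $d$ depends only on $I$ and $d$.

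Write $w(S)=\sum_{i\in S}w_i$. Suppose that $0<w_0<\sum_iw_i$ and that no $w(S)$ equals $w_0$. In (18) one has $y_i=\max(u,t_i)$, and $u^*=0$ when $t=0$.

Now set $t_i=0$ on $S$ and $t_i=\varepsilon$ elsewhere. After elimination of $y$, the cost decreases for $u<0$ and increases for $u>\varepsilon$. In between, its derivative is $(1+|S|)u+w(S)-w_0$. For small $\varepsilon$ we get $u^*=0$ if $w(S)>w_0$, and $u^*=\varepsilon$ otherwise.

The active set at $(w_0,w,0)$ therefore determines the threshold function $S\mapsto[w(S)>w_0]$. Every nonconstant threshold function with nonnegative weights arises in this way. There are at least $2^{n(n-1)/2}$ threshold functions of $n$ Boolean variables [22], and each acquires nonnegative weights after some variables are complemented. Consequently
$$2^\nu\ge2^{-n}\left(2^{n(n-1)/2}-2\right)\ge2^{n(n-3)/2-1}.\qquad\square$$

Problem (18) violates Assumption 5.1. For $w=\mathbf 1$ and $w_0=\frac12$, take $S=\{i\}$ above. The multipliers of the constraints $y_j\ge u$ are then $\frac12$ for $j=i$ and zero otherwise, for every small $\varepsilon>0$. Their limit at $t=0$ thus depends on $i$. So Theorem 7.1 does not show that Theorem 5.1 is optimal within its own class.

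## 8 Conclusions

A strictly convex parametric QP whose multipliers vary continuously over a polytope is recovered exactly by a parametric LP of size $O(d_U+m^2\log\chi)$. The construction computes no critical region, and it takes polynomial time for rational data. With a bounded number of LP variables, exponentially many constraints can be necessary. For problems with discontinuous multipliers, only a quadratic lower bound has been proved here. Whether the factor $\log\chi$ can be replaced by a polynomial in $m$ is also left unsettled.
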